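# Approximating $k$-Submodular Information Functions by Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information gained by reading $n$ sensors, each in one of $k$ modes, is a monotone $k$-submodular function. It need not be the restriction of a submodular function, and we bound how far from one it can be. Suppose that every reading is a bit, flipped independently with probability $p\in(0,1/4]$. If the sensors measure a finite-dimensional quantum state, some monotone submodular function approximates the information gain within a factor of $150\log(1/p)$, regardless of $n$, $k$ and the dimension. If the sensors are only no-signalling, the factor is $O(\sqrt{k\log(1/p)})$, and a factor of $\Omega(\sqrt k/\log k)$ can be necessary.

The quantum bound rests on a dimension-free fact: a single measurement predicts everything that two separate observers can both predict, with a constant-factor increase in error. This fact also shows that a three-player consistency test makes any binary constraint system sound against entangled players, with only a constant-factor loss in the gap.

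## 1 Introduction

A set function $g:2^U\to\mathbb R$ is *submodular* if its marginal gains $\Delta_u g(S)=g(S+u)-g(S)$, for $u\notin S$, are nonincreasing in $S$. Throughout, $U=V\times[k]$ and $n=|V|$. An *assignment* is a set $S\subseteq U$ with at most one pair $(e,i)$ for each $e\in V$. We write $\mathcal S$ for the family of assignments. The $k$-submodular functions of Huber and Kolmogorov [13] are defined on $\mathcal S$. By a theorem of Ward and Živný [27], $f:\mathcal S\to\mathbb R$ is *monotone $k$-submodular* exactly when its marginal gains are nonnegative and nonincreasing wherever they are defined. All our functions vanish at $\emptyset$, and $\log$ has base 2.

Iwata, Tanigawa and Yoshida [15] maximized monotone $k$-submodular functions within a ratio of $k/(2k-1)$ and showed that this is asymptotically tight. Chen [10] proved tightness for every $k$. A monotone submodular function on $2^U$ can be maximized over $\mathcal S$ within $1-1/e$ for all $k$ [7]. In comparing the two problems, the authors of [15] point out that a monotone $k$-submodular function may have no monotone submodular extension to $2^U$; see also [8, 24].

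It is then natural to ask for an approximate extension. We say that $g$ is a *$\gamma$-approximation* of $f$ if
$$f(S)\le g(S)\le\gamma f(S)\qquad(S\in\mathcal S).$$
The monotone submodular function $\sum_i f(S\cap(V\times\{i\}))$ is always a $k$-approximation.

We study this question for information objectives, a standard application of submodular and $k$-submodular maximization [18, 19, 24]. Regard $(e,i)$ as sensor $e$ operated in mode $i$. A *no-signalling box* specifies, for every assignment $S$, the law of a vector of readings $\xi_S\in\{0,1\}^S$. For $S'\subseteq S$, the law of $\xi_{S'}$ must be the corresponding marginal of the law of $\xi_S$. There are two important subclasses.

- The box is *classical* if all these laws are marginals of one law on $\{0,1\}^U$.
- The box is *quantum* if there are finite-dimensional Hilbert spaces $\mathcal H_e$, a state on $\bigotimes_e\mathcal H_e$, and a two-outcome measurement (POVM) on $\mathcal H_e$ for each pair $(e,i)$, such that $\xi_S$ lists the outcomes of the measurements in $S$.

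Let $h$ be the binary entropy function and let $0\le p\le1/4$. For a random vector $\xi\in\{0,1\}^S$, obtain $\tilde\xi$ by flipping each bit independently with probability $p$, and put
$$I_p(\xi)=I(\xi;\tilde\xi)=H(\tilde\xi)-|S|\,h(p).$$
The *information function* of a box with noise $p$ is $f(S)=I_p(\xi_S)$. For $p=0$ it is the entropy of the readings. Since
$$\Delta_uf(S)=H(\tilde\xi_u\mid\tilde\xi_S)-h(p),$$
it is monotone $k$-submodular. For a classical box the same formula gives a monotone submodular function on $2^U$. For a quantum box an extension may not exist, as the entropic Bell inequalities of Braunstein and Caves [6] show. Fritz and Chaves [12] formulated the exact extension problem for partial polymatroids, and Chaves and Budroni [9] studied its no-signalling case. We know of no earlier general bound on the approximation factor better than $k$.

Our main result is that, for $0<p\le1/4$, the information function of every quantum box has a monotone submodular $150\log(1/p)$-approximation (Theorem 2.4). For $p=0$ we obtain a factor of $O(\log n)$, provided that each single reading has entropy at least $1/n$.

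No-signalling boxes behave differently. For $0<p\le1/4$ they admit an $O(\sqrt{k\log(1/p)})$-approximation (Theorem 2.5). For every $0\le p\le1/4$, some of them, with $n$ polynomial in $k$, require a factor of $\Omega(\sqrt k/\log k)$ (Theorem 3.1).

These results also bound the violation of entropic Bell inequalities. Fix $p>0$, and suppose that an inequality
$$\sum_S\mu(S)f(S)\le\sum_S\nu(S)f(S),\qquad \mu,\nu\ge0,$$
holds for all classical boxes. Then it holds for all quantum boxes once the right-hand side is multiplied by $150\log(1/p)$. This is an analogue of Tsirelson's bound for two-party correlation inequalities [25]. That bound fails for three parties [21], whereas ours holds for any number.

Our upper bounds are existential: they do not give an efficient value oracle for $g$. We also leave open whether the quantum factor is constant when $p=0$.

The main tool concerns two observers who hold the two parts of a quantum state. Suppose that each can guess some variable with small error, using a measurement tailored to that variable. Theorem 2.3 gives one measurement that guesses all such variables, with a constant-factor increase in error. The zero-error case is a form of the no-broadcasting theorem [1]. The closest approximate result we know, due to Brandão, Piani and Horodecki [5], needs a number of observers that grows with the dimension. Our proof combines the Petz map [22] and an estimate of Barnum and Knill [2] with the Kesten–Stigum second-moment argument for trees [17].

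The same tool applies to nonlocal games. Kempe, Kobayashi, Matsumoto, Toner and Vidick [16] added a third player to protect a game against entanglement. Their analysis loses a factor polynomial in the number of questions. Ito and Vidick [14] obtained soundness for an algebraic protocol through the multilinearity test. The proof of constant-gap NP-hardness in [26] was later invalidated by an erratum. We show that the plain consistency test loses only a constant factor (Theorem 4.1). Consequently, the entangled value of explicitly given three-player games is NP-hard to approximate within some constant.

Section 2 constructs the approximations. Section 3 proves the lower bound for no-signalling boxes, and Section 4 treats three-player games.

## 2 Submodular approximations of information functions

In this section $0<p\le1/4$, $\Lambda=\log(1/p)\ge2$, and $f$ is the information function of a no-signalling box.

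Let $\mathcal C$ be the closed convex cone generated by the functions $S\mapsto I_p(\zeta_S)$ on $2^U$, where $\zeta$ ranges over random vectors in $\{0,1\}^U$. Its members are monotone and submodular, and they satisfy every homogeneous linear inequality valid for classical boxes. Taking $\zeta$ with only one nonconstant bit shows that $\mathcal C$ contains all nonnegative modular functions. Our approximations will lie in $\mathcal C$.

### 2.1 Framework

Both approximations come from a classical random vector that predicts the readings. We first relate prediction errors to information. For a fixed linear order on $U$, let $S_{<u}$ be the set of members of $S$ that precede $u$.

**Lemma 2.1.** *Let $S$ be an assignment.*

*(a) If $u\notin S$ and $S+u\in\mathcal S$, then $\xi_u$ can be guessed from $\xi_S$ with error probability at most $3\Delta_uf(S)$.*

*(b) For jointly distributed $\xi,\zeta\in\{0,1\}^S$, we have $|I_p(\xi)-I_p(\zeta)|\le\Lambda\sum_{u\in S}\Pr[\xi_u\ne\zeta_u]$.*

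*(c) If $Y\subseteq S$ contains each member of $S$ independently with probability $\theta>0$, then $\sum_{u\in S}\mathbb E\,\Delta_uf(Y_{<u})\le f(S)/\theta$.*

*Proof.* (a) Fix the value of $\tilde\xi_S$, and let $q\le1/2$ be the conditional error of the best guess for $\xi_u$. The conditional entropy of $\tilde\xi_u$ is $h(p+q-2pq)$. This is concave in $q$, with values $h(p)$ at $0$ and $1$ at $1/2$. It is therefore at least
$$h(p)+2q(1-h(p))\ge h(p)+q/3.$$
Averaging gives the bound for guessing from $\tilde\xi_S$, and $\xi_S$ is at least as informative.

(b) We follow Polyanskiy and Wu [23]. Let $Q$ be the probability mass function of $\tilde\zeta$. Flipping one bit of its argument changes $\log Q$ by at most $\Lambda$. Using the same noise for $\xi$ and $\zeta$, we get
$$H(\tilde\xi)\le-\mathbb E\log Q(\tilde\xi)\le H(\tilde\zeta)+\Lambda\sum_u\Pr[\xi_u\neq\zeta_u].$$
The reverse inequality is symmetric.

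(c) We have $f(Y)=\sum_{u\in Y}\Delta_uf(Y_{<u})\le f(S)$, and the event $u\in Y$ is independent of $Y_{<u}$. Take expectations. ∎

A *predictor* consists of a set $R\subseteq U$, the law of a vector $\zeta\in\{0,1\}^R$, and numbers $\delta_u\ge0$ for $u\in R$. For every assignment $S\subseteq R$, there must be a coupling of $\xi_S$ and $\zeta_S$ with
$$\Pr[\xi_u\ne\zeta_u]\le\delta_u\qquad(u\in S).$$
Write $\delta(S)=\sum_{u\in S}\delta_u$.

**Lemma 2.2.** *Suppose that a randomly chosen predictor satisfies $\Pr[u\in R]\ge\alpha>0$ for every $u\in U$. Then some $g\in\mathcal C$ satisfies*
$$f(S)\le g(S)\le\frac{f(S)+2\Lambda\,\mathbb E\,\delta(S\cap R)}{\alpha}\qquad(S\in\mathcal S).$$

*Proof.* Put
$$g(S)=\alpha^{-1}\,\mathbb E\big[I_p(\zeta_{S\cap R})+\Lambda\delta(S\cap R)\big].$$
For an assignment $S$, Lemma 2.1(b) shows that the bracket lies between $f(S\cap R)$ and $f(S\cap R)+2\Lambda\delta(S\cap R)$. Monotonicity gives the upper bound. For the lower bound, take expectations in
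$$f(S\cap R)\ge\sum_{u\in S\cap R}\Delta_uf(S_{<u})$$
to get $\mathbb Ef(S\cap R)\ge\alpha f(S)$. ∎

### 2.2 An $O(\log(1/p))$-approximation for quantum boxes

Let $\rho$ be a state on the tensor product of two finite-dimensional systems $B$ and $C$. An *ensemble* for $\rho$ is a finite family $(\rho_x)$ of positive semidefinite matrices with sum $\rho$. A *measurement* is a finite family $M=(M_y)$ of positive semidefinite matrices with sum $I$. Together they define the law $\Pr[x,y]=\operatorname{Tr}(\rho_xM_y)$.

The *error* of $M$ is the error probability of the best guess for $x$ given $y$. Let $\varepsilon_B$ and $\varepsilon_C$ be the least errors of measurements acting on $B$ alone and on $C$ alone. The measurements attaining them may depend on the ensemble.

**Theorem 2.3.** *For every $\rho$ and every $\eta>0$, there are a measurement $M$ on $B\otimes C$ and a measurement $M^B$ on $B$ such that, for every ensemble for $\rho$,*

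*(i) the error of $M$ is at most $4(\varepsilon_B+\varepsilon_C)+\eta$;*

*(ii) the error of $M^B$ is at most $28\varepsilon_B+8\varepsilon_C+\eta$.*

*Proof.* We may assume that $\rho$ is invertible. Indeed, replace $\rho$ by $(1-s)\rho+sI/\operatorname{Tr}I$. Scale each ensemble by $1-s$ and add the extra term to one member. Every error changes by at most $s$, which can be absorbed into $\eta$.

For an invertible state $\sigma$, give the real space of Hermitian matrices the inner product
$$\langle X,Y\rangle=\operatorname{Tr}(\sigma^{1/2}X\sigma^{1/2}Y),$$
and call this space $L(\sigma)$. The notation $\|\cdot\|$ refers to this inner product. We have $\langle I,Y\rangle=\operatorname{Tr}(\sigma Y)$, and the positive semidefinite cone is self-dual. In particular, every measurement $(E_x)$ satisfies
$$\sum_x\|E_x\|^2\le\sum_x\langle E_x,I\rangle=1.\tag{1}$$

Call a linear map $\Phi:L(\tau)\to L(\sigma)$ *Markov* if it preserves positive semidefiniteness, maps $I$ to $I$, and satisfies $\langle I,\Phi Y\rangle=\langle I,Y\rangle$. By self-duality, its adjoint $\Phi^*$ is Markov too.

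Markov maps are contractions for $\|\cdot\|$. To see this, note that $\Phi^*\Phi$ preserves the relation $-I\preceq Y\preceq I$, so its eigenvalues are at most 1.

Let $\rho_B$ and $\rho_C$ be the reduced states. The map $\Phi:L(\rho_C)\to L(\rho_B)$ defined by $\langle X,\Phi Y\rangle=\operatorname{Tr}(\rho(X\otimes Y))$ is Markov. Hence
$$\operatorname{Tr}\big(\rho(X\otimes Y)\big)\le\|X\|\,\|Y\|.\tag{2}$$
The embeddings $\iota_BX=X\otimes I$ and $\iota_CY=I\otimes Y$ into $L(\rho)$ are also Markov. Their adjoints are the Petz maps, in the Heisenberg picture. Define
$$P_B=\iota_B\iota_B^*,\qquad P_C=\iota_C\iota_C^*,\qquad T=(P_B+P_C)/2.$$
These are self-adjoint operators on $L(\rho)$ with spectrum in $[0,1]$.

*Construction of $M$.* For a measurement $M$ on $B\otimes C$ and a real function $z$ of its outcome, write
$$M(z)=\sum_yz(y)M_y,\qquad\mathbb Ez^2=\sum_yz(y)^2\operatorname{Tr}(\rho M_y).$$
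The *double* of $M$ is the measurement
$$M'_{y,y'}=\iota_B^*M_y\otimes\iota_C^*M_{y'},$$
in which each observer imitates $M$ separately. Both $y$ and $y'$ have the same law as the outcome of $M$.

Let $z'(y,y')=(z(y)+z(y'))/2$ and $Y=M(z)$. Then $M'(z')=TY$. By (2) and the contraction property,
$$\mathbb Ez'^2=\tfrac12\mathbb Ez^2+\tfrac12\operatorname{Tr}\big(\rho(\iota_B^*Y\otimes\iota_C^*Y)\big)\le\tfrac12\mathbb Ez^2+\tfrac12\|Y\|^2.\tag{3}$$

Start from any measurement $M^0$ whose members span $L(\rho)$. There is a finite $K$ such that every $Y\in L(\rho)$ equals $M^0(z)$ for some $z$ with $\mathbb Ez^2\le K\|Y\|^2$. Obtain $M$ by doubling $M^0$ a total of $D$ times.

Let $\mathcal E$ be the span of the eigenvectors of $T$ with eigenvalue greater than $1/\sqrt2$. Given $Y\in\mathcal E$, represent $T^{-D}Y\in\mathcal E$ using $M^0$ and apply (3) repeatedly. This produces $z$ with $M(z)=Y$ and
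$$\mathbb Ez^2\le2^{-D}K\|T^{-D}Y\|^2+\sum_{j=1}^D2^{-j}\|T^{-j}Y\|^2.$$
Each of the finitely many eigenvalues $\lambda$ on $\mathcal E$ has $2\lambda^2>1$. We can thus fix $D$ so large that
$$\mathbb Ez^2\le\eta\|Y\|^2+\langle Y,(2T^2-1)^{-1}Y\rangle\qquad(Y\in\mathcal E).$$

For any $W\in L(\rho)$, apply this to $Y=(2T^2-1)_+W$, where the subscript denotes the positive part. We have $Y\in\mathcal E$ and $\|Y\|\le\|W\|$. Since $2\lambda^2-1\ge4\lambda-3$, we obtain $z$ with
$$\begin{aligned}2\langle W,M(z)\rangle-\mathbb Ez^2&\ge\langle W,(2T^2-1)_+W\rangle-\eta\|W\|^2\\&\ge(1-\eta)\|W\|^2-4\langle W,(1-T)W\rangle.\end{aligned}\tag{4}$$

*Proof of (i).* Fix an ensemble and put $X_x=\rho^{-1/2}\rho_x\rho^{-1/2}$, so that $\operatorname{Tr}(\rho_xY)=\langle X_x,Y\rangle$. Regard $X=(X_x)$ as a vector in a direct sum of copies of $L(\rho)$, with operators acting componentwise. The family $(X_x)$ is a measurement, so $\|X\|\le1$ by (1).

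Let $(E_x)$ be an optimal measurement on $B$, with outcomes labelled by its guesses. As in [2], Cauchy–Schwarz and (1) give
$$1-\varepsilon_B=\sum_x\langle\iota_B^*X_x,E_x\rangle\le\langle X,P_BX\rangle^{1/2}.$$
The same holds for $C$. Therefore
$$\langle X,P_BX\rangle\ge(1-\varepsilon_B)^2,\qquad\langle X,TX\rangle\ge1-\varepsilon_B-\varepsilon_C.\tag{5}$$

Let $q_x(y)$ be the posterior probability of $x$ given the outcome $y$ of $M$. For arbitrary functions $z_x$, the best guess succeeds with probability
$$\mathbb E\max_xq_x\ge\sum_x\mathbb Eq_x^2\ge\sum_x\mathbb E[2q_xz_x-z_x^2]=\sum_x\big(2\langle X_x,M(z_x)\rangle-\mathbb Ez_x^2\big).\tag{6}$$
Choose $z_x$ by applying (4) to $W=X_x$. By (5), the last sum is at least
$$4\langle X,TX\rangle-(3+\eta)\|X\|^2\ge1-4(\varepsilon_B+\varepsilon_C)-\eta.$$

*Proof of (ii).* Put $M^B_y=\iota_B^*M_y$. Its outcome has the same law as that of $M$, and (6) holds for it with $X$ replaced by $W=P_BX$. By (5) and Cauchy–Schwarz,
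$$1\ge\|W\|^2\ge(1-\varepsilon_B)^4\ge1-4\varepsilon_B.$$
Also $\|X-W\|^2\le\langle X,(1-P_B)X\rangle\le2\varepsilon_B$. It follows that
$$\langle W,(1-T)W\rangle\le2\langle X,(1-T)X\rangle+2\|X-W\|^2\le6\varepsilon_B+2\varepsilon_C.$$
Now (4) gives success probability at least $1-28\varepsilon_B-8\varepsilon_C-\eta$. ∎

In the application, the two observers are random groups of sensors.

**Theorem 2.4.** *For $0<p\le1/4$, the information function of every quantum box has a $150\log(1/p)$-approximation in $\mathcal C$.*

*Proof.* Fix $\eta>0$. Put each element of $V$ independently and uniformly into one of three sets $V_0,V_B,V_C$, and let $R=V_0\times[k]$. Let $B$ and $C$ be the systems held by $V_B$ and $V_C$. Perform the measurement $M$ of Theorem 2.3 on their reduced state.

For $u\in R$, the two outcomes of measurement $u$ define an ensemble for that state. Let $\zeta_u$ be the best guess for $\xi_u$ from the outcome of $M$, and let $\delta_u$ be its error. The measurement $M$ can be performed together with any assignment inside $R$. Hence this is a predictor, with $\alpha=1/3$.

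Fix an assignment $S$ and let $Y=S\cap(V_B\times[k])$. For $u\in S\cap R$, the holder of $B$ can guess $\xi_u$ by performing the measurements in $Y_{<u}$. By Lemma 2.1(a), the ensemble for $u$ has $\varepsilon_B\le3\Delta_uf(Y_{<u})$. The same argument applies to $C$.

The event $u\in R$ is independent of $Y_{<u}$. Theorem 2.3(i) and Lemma 2.1(c) thus give
$$\mathbb E\,\delta(S\cap R)\le\frac13\sum_{u\in S}\big(24\,\mathbb E\Delta_uf(Y_{<u})+\eta\big)\le24f(S)+n\eta.$$
Lemma 2.2 now provides $g_\eta\in\mathcal C$ with
$$f\le g_\eta\le(3+144\Lambda)f+6\Lambda n\eta\qquad\text{on }\mathcal S.$$
By subadditivity, these functions stay bounded on $2^U$ as $\eta\to0$. Any limit point is the required approximation. ∎

For noiseless readings, let $f_0(S)=H(\xi_S)$. For every $p$ we have $f_0(S)-h(p)|S|\le f(S)\le f_0(S)$. Adding $h(p)|S|$ to the approximation of Theorem 2.4 gives a monotone submodular $g$ with
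$$f_0(S)\le g(S)\le150\log(1/p)\,f_0(S)+h(p)|S|\qquad(S\in\mathcal S).$$
Suppose that $n\ge2$ and that every single reading has entropy at least $1/n$. Taking $p=n^{-4}$ and using $h(p)\le2\sqrt p$ then gives an $O(\log n)$-approximation of $f_0$.

### 2.3 An $O(\sqrt{k\log(1/p)})$-approximation for no-signalling boxes

A general box offers no measurements beyond its own modes. We therefore predict only about a $1/\sqrt{k\Lambda}$ fraction of the readings, using one ordinary assignment.

**Theorem 2.5.** *For $0<p\le1/4$, the information function of every no-signalling box has a $208\sqrt{k\log(1/p)}$-approximation in $\mathcal C$.*

*Proof.* Put $\gamma=208\sqrt{k\Lambda}$. The $k$-approximation from the introduction lies in $\mathcal C$, so we may assume $k\ge\Lambda$.

It suffices to find, for any strictly positive weights $\nu$ on $\mathcal S$, a function $g\in\mathcal C$ with
$$g\ge f\ \text{ on }\mathcal S,\qquad\sum_S\nu(S)g(S)\le\gamma\sum_S\nu(S)f(S).\tag{7}$$
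Indeed, the vectors $y\in\mathbb R^{\mathcal S}$ with $y\ge g\ge f$ for some $g\in\mathcal C$ form a closed, convex, upward-closed set. If $\gamma f$ were outside it, nonnegative weights would strictly separate them. A small increase of all weights would preserve this separation.

Fix $\nu$, put $\pi_u=\sum_{S\ni u}\nu(S)$, and order $U$ by nondecreasing $\pi_u$. Set
$$L=\lceil\sqrt{k/\Lambda}\rceil,\qquad a=L/(2k).$$
Give each assignment $S$ an independent exponential clock $t_S$ of rate $\nu(S)$. Call a pair $u$ *active* if $t_S\le a/\pi_u$ for some $S\ni u$. This has probability $1-e^{-a}\in[a/2,a]$. Different pairs of the same element depend on disjoint sets of clocks, so they are active independently. Call an element *good* if at most $L$ of its pairs are active.

We build a set $R$ and an assignment $\sigma$ by treating each good element independently.

- With probability $1/2$, put all its active pairs into $R$.
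- Otherwise, put at most one of its active pairs into $\sigma$, choosing each with probability $1/L$.

For $u\in R$, let $\zeta_u$ be the best guess for $\xi_u$ from $\xi_\sigma$, and put $\delta_u=3\Delta_uf(\sigma)$. The sets $R$ and $\sigma$ use disjoint elements. By Lemma 2.1(a), this is a predictor.

Given that $u$ is active, Markov's inequality shows that its element fails to be good with probability at most $ka/L=1/2$. Hence $\Pr[u\in R]\ge a/8$.

To bound the errors, let $G_S$ consist of the pairs $v\in S$ whose element has fewer than $L$ active pairs other than $v$. The set $G_S$ does not depend on $t_S$.

Suppose that $u\in S$ and $t_S\le a/\pi_u$. By the choice of order, $u$ and all members of $S_{<u}$ are active. Thus $u\in R$ implies $u\in G_S$. Moreover, given the clocks, $\sigma\cap S_{<u}$ is distributed as $(Y_S)_{<u}$, where $Y_S$ samples $G_S$ independently at rate $1/(2L)$.

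Every $u\in R$ has at least one such $S$, and $\delta_u\le3\Delta_uf(\sigma\cap S_{<u})$. Since $\Pr[t_S\le a/\pi_u]\le a\nu(S)/\pi_u$, we get
$$\mathbb E[\mathbf 1_{u\in R}\,\delta_u]\le3\sum_{S\ni u}\frac{a\nu(S)}{\pi_u}\,\mathbb E\big[\mathbf 1_{u\in G_S}\,\Delta_uf((Y_S)_{<u})\big].$$
Multiply by $\pi_u$, sum over $u$, and apply Lemma 2.1(c) to each $G_S$. This gives
$$\sum_S\nu(S)\,\mathbb E\,\delta(S\cap R)\le6aL\sum_S\nu(S)f(S).$$
Lemma 2.2 with $\alpha=a/8$ now yields (7), because
$$\frac8a(1+12\Lambda aL)=\frac{16k}L+96\Lambda L\le208\sqrt{k\Lambda}.\qquad∎$$

## 3 Inapproximability

We next show that the dependence on $k$ in Theorem 2.5 is optimal up to a logarithm. In our box, blocks of sensors hold many secrets and reveal one when operated in a matching pattern of modes. This is in the spirit of violations of information causality [20]. The secrets are encoded by a ramp scheme [4]. Consistency is proved by removing equations one at a time, as for Sherali–Adams solutions [3].

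**Theorem 3.1.** *For every sufficiently large $k$, there is a no-signalling box with $n=O(k^{7/2}\log k)$ sensors and uniformly distributed single readings that has the following property. For every $0\le p\le1/4$, any monotone submodular $\gamma$-approximation of its information function has $\gamma=\Omega(\sqrt k/\log k)$.*

*Proof.* Set
$$m=\lfloor\sqrt k\rfloor,\qquad N=k^2+m-1,\qquad t=\lceil7km\ln N\rceil,\qquad\tau=4/\sqrt k.$$
Let $V$ consist of $N$ blocks of $t$ elements each. Let $U_b$ be the set of all pairs on block $b$.

For every $m$-subset $J\subseteq[N]$ and every $b\in J$, choose an assignment $A_{b,J}\subseteq U_b$ of size $t$. We require
$$|A_{b,J}\cap A_{b,J'}|\le2t/k\qquad(J\ne J').\tag{8}$$
For independent uniform choices, Chernoff's bound shows that (8) fails somewhere with probability at most $N^{2m}e^{-t/(3k)}<1$. So such assignments exist.

Call $J$ *heavy* for an assignment $S$ in block $b$ if $|S\cap A_{b,J}|>\tau t$. At most $\sqrt k/2$ sets are heavy in any block. Otherwise, take $\ell=\lceil\sqrt k/2\rceil$ of them. Then (8) gives
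$$|S\cap U_b|>\ell\tau t-\ell(\ell-1)t/k\ge t,$$
which is impossible.

By the Gilbert–Varshamov bound, there is a binary linear code of length $t$, distance greater than $2\tau t$, and dimension $r\ge(1-h(2\tau))t$. Let $G$ be its $r\times t$ generator matrix. Deleting any $2\tau t$ or fewer columns of $G$ leaves rank $r$.

We define the readings on an assignment $S$ as follows. Draw an independent uniform secret $s_J\in\mathbb F_2^r$ for every $J$. Then, independently in each block $b$, draw $y\in\mathbb F_2^{U_b}$ uniformly subject to
$$G\,y|_{A_{b,J}}=s_J\qquad(J\text{ heavy for }S\text{ in }b).\tag{9}$$
The readings are the coordinates indexed by $S$.

**Claim 3.2.** *This defines a no-signalling box.*

*Proof.* Fix the secrets and a block $b$. Let $S'\subseteq S$, and let $J$ be heavy for $S$ but not for $S'$. Call a coordinate in $A_{b,J}$ *private* if it lies neither in $S'$ nor in any other set $A_{b,J'}$ occurring in (9). The number of nonprivate coordinates of $A_{b,J}$ is at most
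$$\tau t+(\sqrt k/2)(2t/k)\le2\tau t.$$

The private columns of $G$ therefore have rank $r$. Whatever the other coordinates are, the private ones can satisfy the equation for $J$ in the same positive number of ways. Removing that equation changes neither solvability nor the law of the coordinates in $S'$.

Remove all such equations in turn. For $S'=\emptyset$ this proves that (9) is solvable. For general $S'$ it proves consistency of the marginals. ∎

No set is heavy for a singleton, so single readings are uniform. For $|J|=m$ and $|K|=m-1$, define
$$A_J=\bigcup_{b\in J}A_{b,J},\qquad T_K=\bigcup_{b\notin K}A_{b,K+b},\qquad U_K=\bigcup_{b\in K}U_b.$$
The sets $A_J$ and $T_K$ are assignments, while $U_K$ is not.

**Claim 3.3.** *We have $f(A_J)\le t+mt\,h(2\tau)$ and $f(T_K)=(1-h(p))k^2t$.*

*Proof.* By (8), only $J$ is heavy for $A_{b,J}$. The readings on $A_J$ thus involve one secret, and their entropy is at most $r+m(t-r)$.

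The $k^2$ blocks of $T_K$ involve distinct secrets. A uniform solution of $Gy=s$, with $s$ uniform, is uniform on $\mathbb F_2^t$. Hence all readings on $T_K$ are independent uniform bits. ∎

Now let $g$ be a monotone submodular $\gamma$-approximation of $f$, and write $g(X\mid Y)=g(X\cup Y)-g(Y)$. Monotonicity and submodularity give
$$g(T_K)\le g(U_K)+\sum_{b\notin K}g(A_{b,K+b}\mid U_K)$$
and
$$\sum_{b\in J}g(A_{b,J}\mid U_{J-b})\le g(A_J).$$
Summing over $K$ and $J$, we obtain
$$\sum_Kg(T_K)\le\sum_Kg(U_K)+\sum_Jg(A_J).$$

There are $k^2/m$ times as many sets $J$ as sets $K$. Subadditivity gives $g(U_K)\le\gamma|U_K|\le\gamma mkt$. Claim 3.3 therefore implies
$$1-h(p)\le\gamma\Big(\frac mk+\frac1m+h(2\tau)\Big)=\gamma\cdot O\Big(\frac{\log k}{\sqrt k}\Big).$$
Since $1-h(p)>1/6$, the theorem follows. ∎

In terms of the number of sensors, this lower bound is $n^{1/7-o(1)}$. It includes the noiseless case, where quantum boxes with uniform single readings have a factor of $O(\log n)$.

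## 4 Three-player games with entanglement

We finish with a second application of Theorem 2.3.

A *binary constraint system* has finitely many variables over a finite alphabet, and a probability distribution on constraints. Each constraint is a predicate on an ordered pair $(u,v)$ of variables. Let $\operatorname{unsat}$ be the minimum, over all choices of values for the variables, of the probability that a random constraint is violated.

The associated three-player game draws a constraint on $(u,v)$ and runs one of two tests, each with probability $1/2$.

- *Constraint test.* Ask player 1 for the value of $u$ and player 2 for the value of $v$, and check the predicate. Player 3 is asked for $u$, and that answer is ignored.
- *Consistency test.* Choose $w$ uniformly from $u$ and $v$. Ask all three players for its value, and check that the answers agree.

Let $\omega^*$ be the supremum of the winning probability over strategies that use local measurements on a shared finite-dimensional state.

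**Theorem 4.1.** *Every binary constraint system satisfies*
$$\frac{\operatorname{unsat}}{148}\le1-\omega^*\le\frac{\operatorname{unsat}}2.$$

*Proof.* For the upper bound, the players answer according to an optimal choice of values.

For the lower bound, fix a strategy. Let $\alpha$ and $\beta$ be its failure probabilities in the constraint test and the consistency test. Let $\beta_w$ be the probability of a disagreement when all three players are asked $w$. Then $\mathbb E\beta_u+\mathbb E\beta_v=2\beta$.

Apply Theorem 2.3(ii), taking $B$ to be the system of player 3 and $C$ that of player 2. For each variable $w$, the answer of player 1 to $w$ defines an ensemble with $\varepsilon_B,\varepsilon_C\le\beta_w$. Perform $M^B$ once, and let $a_w$ be the resulting best guess for that answer. This gives random values to all variables simultaneously.

The value $a_w$ differs from player 1's answer to $w$ with probability at most $36\beta_w+\eta$. The measurement $M^B$ can be performed together with the measurements of both other players. Hence $a_w$ differs from player 2's answer to $w$ with probability at most $37\beta_w+\eta$.

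Now perform $M^B$ while players 1 and 2 take the constraint test. By the union bound, $(a_u,a_v)$ violates the constraint with probability at most
$$\alpha+36\,\mathbb E\beta_u+37\,\mathbb E\beta_v+2\eta\le148\cdot\frac{\alpha+\beta}2+2\eta.$$
The law of $(a_w)$ does not depend on the constraint drawn, so this probability is at least $\operatorname{unsat}$. Let $\eta\to0$ and take the infimum over strategies. ∎

By the PCP theorem [11], there is a constant $c>0$ such that distinguishing $\operatorname{unsat}=0$ from $\operatorname{unsat}\ge c$ is NP-hard for binary constraint systems over a fixed alphabet. It is therefore NP-hard to distinguish $\omega^*=1$ from $\omega^*\le1-c/148$ for explicitly given three-player games with answers of constant size.
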